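# Worst case noise amplification of fixed Fourier patterns in subspace aware recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank $r$, jointly $k$-sparse image series from $m$ Fourier samples per frame, given its row subspace. Biswas, Dasgupta, Mudumbai and Jacob showed that this step is stable when the sampling pattern is matched to well-conditioned clusters of frames. We ask how stable a single pattern can be over all row subspaces that are spread across the frames. When $k$ is at most the side length of the image, $k/m$ is large and $rk/m\gg\log k$, every Fourier pattern amplifies noise by $\exp(\Omega(rk/m))$ for some such subspace, however many frames are acquired. Random patterns attain this exponent, up to a constant factor and logarithmic terms, when $m\gg r$ and the acquisition is long enough. For $\nu$-dimensional images with $n$ pixels and no sparsity, the corresponding exponent is $(rn/m)^{1/\nu}$. For $\nu=1$ its sharp constant is $\pi/2$, in an asymptotic regime that we specify. In contrast, Gaussian measurements are stable for all these subspaces at once, with a number of measurements of optimal order unless the coherence is exponentially large in $r$.

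*Index terms:* low rank, joint sparsity, dynamic MRI, noise amplification, Remez inequality.

## I. INTRODUCTION

Two-step methods for dynamic MRI first estimate the temporal subspace of an image series from navigator data. They then solve for its spatial coefficients [2]. Biswas, Dasgupta, Mudumbai and Jacob [1] analyzed this approach for low rank, jointly sparse matrices. They divide the frames into clusters of full rank and use one measurement matrix per cluster. For long acquisitions, this lowers the number of samples per frame from about $2k$ to about $r$. Their Theorem IV.2 gives a restricted isometry bound when the clusters are well-conditioned.

Which clusters are well-conditioned depends on the temporal subspace, and that subspace becomes known only after the scan. The experiments in [1] show that this matters: the partition that suits cine data differs from the one that suits perfusion data. It is therefore natural to seek a version of their Theorem IV.2 in which one pattern, clustered or not, serves all temporal subspaces.

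In this paper we determine how far such an improvement can go. For Gaussian measurements the partition can be dropped altogether (Theorem V.1). For Fourier samples, dropping it costs an exponential factor. Theorem III.1 bounds this factor from below for arbitrary sample locations. Theorem IV.1 and Corollary IV.3 show that the exponent is optimal when there are enough frames. The exponent is governed by how strongly a Fourier transform can concentrate on a fraction $r/m$ of $k$-space.

We next relate these results to earlier work. Gaps in Fourier data are known to cause exponential ill-conditioning; see Barnett [3], where the rate $\pi/2$ also appears. A gap argument gives only an exponent of order $k/m$ here. The extra factor $r$ comes from letting each frame vanish on its own samples. Restricted isometries for random block diagonal matrices are studied in [4]. Gaussian column-wise sensing of low rank matrices is analyzed in [5], with polylogarithmic overhead, and related algorithms are applied to Fourier data in [6]. We know of no earlier bound on the best worst case amplification of Fourier patterns in this model.

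The proofs use several existing tools: the Dolph–Chebyshev window [7], radial isotropic position [8], [9], the Remez inequalities of [10], [11], and leave-one-out arguments in the style of [12], [13].

## II. PRELIMINARIES AND OBJECTIVE

An image is a vector $\mathbf x\in\mathbb C^n$ indexed by the pixels $\mathbf p\in\{0,\dots,n_1-1\}^\nu$, where $n=n_1^\nu$. Its Fourier transform is

$$\hat x(\omega)=\sum_{\mathbf p}x(\mathbf p)e^{2\pi i\langle \mathbf p,\omega\rangle},\qquad \omega\in\mathbb T^\nu=(\mathbb R/\mathbb Z)^\nu .$$

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

### A. Signal Model & Assumptions

**Standing Assumption:** The integer parameters satisfy $2\le r\le k\le n$, $r\le m\le n$ and $1\le s\le N/r$. The data matrix is $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]=\mathbf{PQ}$, where

1. $\mathbf P\in\mathbb C^{n\times r}$ has at most $k$ nonzero rows;
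2. $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_N]$ belongs to
$$\mathcal Q_s=\{\mathbf Q\in\mathbb C^{r\times N}:\ \mathbf{QQ}^H=\mathbf I,\ \|\mathbf q_j\|^2\le 1/s\text{ for all }j\}.$$

This is the usual incoherence condition, with coherence $\mu=N/(sr)\ge1$. It expresses the clustering assumption of [1] without naming the clusters. Every $\mathbf Q\in\mathcal Q_s$ splits into $s$ clusters of rank $r$ [14, Cor. 4.5]. Repeated halving by [15] also splits it into order $s$ clusters with bounded condition numbers. Conversely, a matrix with orthonormal rows lies in $\mathcal Q_s$ if it has $2s$ clusters $\mathbf Q_i$ with $\|\mathbf Q_i\mathbf Q_i^H\|\le 1/s$, twice the ideal value.

### B. Sampling patterns and noise amplification

A *Fourier pattern* $\Omega$ assigns to each frame $j$ a list $\Omega_j$ of $m$ points of $\mathbb T^\nu$. The points need not lie on a grid and may repeat across frames, so navigators and clustered patterns are included. Put

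$$\mathbf D_j\mathbf x=m^{-1/2}\big(\hat x(\omega)\big)_{\omega\in\Omega_j},\qquad \mathcal D(\mathbf X)=[\mathbf D_1\mathbf x_1,\dots,\mathbf D_N\mathbf x_N].$$

Our objective is to estimate

$$\kappa(\Omega)=\sup_{\mathbf X\ne0}\frac{\|\mathbf X\|_F}{\|\mathcal D(\mathbf X)\|_F},\qquad \kappa^*=\inf_\Omega\kappa(\Omega), \tag{1}$$

where $\mathbf X$ ranges over the matrices in the standing assumption. Full Cartesian sampling has $\kappa=1$.

Suppose the data carry an error of norm at most $\sigma$. If $\|\mathcal D(\mathbf X)\|_F\le\sigma$, then $\mathbf X_0+\mathbf X$ and $\mathbf X_0-\mathbf X$ can produce the same data. Hence every algorithm has worst case error at least $\kappa\sigma$, even if it is given $\mathbf Q$ and the support. Conversely, given $\mathbf Q$, least squares over jointly $\lfloor k/2\rfloor$-sparse matrices recovers any such matrix with error at most $2\kappa\sigma$.

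If $\mathbf Q$ is known before the scan, the clustered design of [1] gives

$$\|\mathcal D(\mathbf{PQ})\|_F^2\ge\min_i\lambda_{\min}(\mathbf Q_i\mathbf Q_i^H)\,\|\mathbf{DP}\|_F^2,$$

where $\mathbf D$ stacks the matrices of the clusters. By the restricted isometry property of random Fourier matrices [16, Ch. 12], the ratio in (1) is then bounded for that $\mathbf Q$ once $sm\ge k\,\mathrm{polylog}(n)$. Thus $\kappa^*$ measures the cost of requiring one pattern to serve every $\mathbf Q$.

## III. A LOWER BOUND FOR EVERY FOURIER PATTERN

Define

$$\delta_-=\frac rm\Big(1-\frac{s(r+1)}{2N}\Big),\qquad\text{so that}\qquad \frac{r-1}{2m}\le\delta_-<\frac rm . \tag{2}$$

*Theorem III.1.* Suppose the standing assumption holds. Let $\nu_0\le\nu$ and $k_1\le n_1$ be positive integers with $k_1^{\nu_0}\le k$. Put $d_1=\lceil r^{1/\nu_0}\rceil$ and $L=k_1\delta_-^{1/\nu_0}$. If $L\ge2d_1$, then every Fourier pattern satisfies

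$$\log\kappa(\Omega)\ \ge\ \frac\pi2L-d_1\log\frac{200L}{d_1}-\frac12\log k. \tag{3}$$

For $k\le n_1$ we may take $\nu_0=1$ and $k_1=k$, so that $L=k\delta_-$ has order $rk/m$. The bound does not decay as $N$ grows.

As an illustration, consider a $256\times256$ image with $k\ge256$, sampled on 16 complete parallel readout lines per frame. Images supported on one column of pixels reduce this to the case $\nu=1$, $k=n=256$, $m=16$. With $r=10$ and $\mu=2$ we have $L=116$, and (3) gives $\kappa>10^{44}$ wherever the lines are placed.

The proof, given in the Appendix, finds a region of $k$-space in which many frames have fewer than $r$ samples. The following lemma supplies a whole subspace of images concentrated on that region. In it, a polynomial $f$ is evaluated at $z=e^{2\pi i\omega}$, and $\|f\|_\infty$ is its maximum modulus on the unit circle.

*Lemma III.2.* Let $0<\alpha<1$, let $k_1,d$ be positive integers, and suppose $L=k_1\alpha\ge2d$. There is a $d$-dimensional space of polynomials of degree less than $k_1$ whose members all satisfy

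$$|f(e^{2\pi i\omega})|\le(200L/d)^d\,e^{-\pi L/2}\,\|f\|_\infty,\qquad \alpha/2\le|\omega|\le1/2 .$$

Each of those frames then receives an image from this subspace that vanishes on its samples in the region. The next lemma rescales these images to obtain an admissible row subspace.

*Lemma III.3.* Let $1\le d\le r$, and let $\mathbf x_j$, $j\in T\subseteq\{1,\dots,N\}$, be nonzero vectors in a $d$-dimensional space $W$, with $|T|\ge sd$. There are $\mathbf Q\in\mathcal Q_s$ and $\mathbf P\neq0$, with the columns of $\mathbf P$ in $W$, such that $\mathbf{Pq}_j$ is a multiple of $\mathbf x_j$ for $j\in T$ and is zero otherwise.

## IV. FOURIER PATTERNS THAT ATTAIN THE BOUND

In this section all $mN$ sample locations are independent and uniform on $\mathbb T^\nu$. Fix $0<\eta\le1/5$ and define

$$\bar r=\max\{r,\ 4\eta^{-3}\log(2eN/s)\},\qquad \delta_+=(1+4\eta)\,\bar r/m. \tag{4}$$

*Theorem IV.1.* Suppose the standing assumption holds. There are an absolute constant $A$ and a constant $C_{\eta,\nu}$ such that each of the following holds with probability at least $1-e^{-s/4}$.

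(a) If $\delta_+\le1/3$ and $s\ge64\eta^{-3}k\,(Ak\delta_++\log 4n)$, then
$$\kappa(\Omega)\le8\sqrt{rm}\;e^{Ak\delta_+}.$$

(b) If $\alpha:=\delta_+^{1/\nu}\le1/2$ and $s\ge C_{\eta,\nu}(n_1\alpha+\log n)^{\nu+1}$, then, even for $k=n$,
$$\kappa(\Omega)\le16\sqrt{rm}\;\exp\big(\nu(1+\eta)\,n_1\tan(\pi\alpha/2)\big).$$

The proof shows that concentration in $k$-space is the only source of exponential amplification. Call $B\ge1$ a *Remez bound at level $\delta$* for a subspace if $\|\mathbf x\|\le B$ for every $\mathbf x$ in it with $|\hat x|\le1$ outside a set of measure at most $\delta$.

*Lemma IV.2.* Consider at most $n^k$ subspaces of $\mathbb C^n$, each of dimension $k$, with a common Remez bound $B$ at level $\delta_+<1$. Suppose $s\ge64\eta^{-3}k\log(4nB)$. With probability at least $1-e^{-s/4}$,

$$\|\mathbf{PQ}\|_F\le8\sqrt{rm}\,B\,\|\mathcal D(\mathbf{PQ})\|_F$$

for all $\mathbf Q\in\mathcal Q_s$ and all $\mathbf P\in\mathbb C^{n\times r}$ whose range lies in one of the subspaces.

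The level $\delta_+$ enters the exponent, so any constant or logarithmic factor lost in it would multiply $\log\kappa$. The lemma loses only the factor $1+4\eta$ when $\bar r=r$.

### A. The optimal exponent

Write $R=k/m$. For $k=n$ this is the acceleration factor.

*Corollary IV.3.* Suppose the standing assumption holds, $\log(N/s)\le r$ and $Cr\le m\le k/C$. Here $C$ is sufficiently large, and both $C$ and the implied constants below depend only on $\nu$.

(a) If $k\le n_1$, $rR\ge C\log n$ and $s\ge CkrR$, then $\log\kappa^*=\Theta(rR)$.

(b) If $k=n$, $(rR)^{1/\nu}\ge C\log n$ and $s\ge C(rR)^{1+1/\nu}$, then $\log\kappa^*=\Theta\big((rR)^{1/\nu}\big)$.

(c) Let $\nu=1$ and $k=n$. Suppose that $R$, $m/r$, $\mu$ and $s/(rR)^2$ tend to infinity, while $\log(N/s)=o(r)$ and $\log n=o(rR)$. Then
$$\log\kappa^*=\Big(\frac\pi2+o(1)\Big)\,rR .$$
Without the condition $\mu\to\infty$, the ratio $\log\kappa^*/(rR)$ lies between $\pi/4-o(1)$ and $\pi/2+o(1)$.

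The regime in (c) allows far fewer frames than pixels. An example is $r=R=\mu=h$, $s=h^5$, $N=h^7$ and $n=h^9$, with $h\to\infty$.

## V. GAUSSIAN MEASUREMENTS NEED NO PARTITION

The exponential loss comes from Fourier sampling, and the signal model alone does not force it.

*Theorem V.1.* Let $0<\epsilon<1$, and replace the $\mathbf D_j$ by independent $m\times n$ matrices with independent $\mathcal{CN}(0,1/m)$ entries. There is a constant $C_\epsilon$ such that, if

$$m\ge C_\epsilon\Big(r+\log\frac Ns+\frac ks\log\frac{en}k\Big), \tag{5}$$

then with probability at least $1-e^{-s}$ every $\mathbf X$ in the standing assumption satisfies

$$(1-\epsilon)\|\mathbf X\|_F\le\|\mathcal D(\mathbf X)\|_F\le(1+\epsilon)\|\mathbf X\|_F .$$

For bounded coherence, (5) amounts to $O\big(r(N+k\log(en/k))\big)$ measurements in total.

For small fixed $\epsilon$ and $\log(N/s)=O(r)$, no choice of matrices $\mathbf D_j$ improves the order of (5). If $m<r$, each $\mathbf D_j$ has a kernel vector in a fixed $r$-dimensional coordinate subspace, and Lemma III.3 produces $\mathbf X\ne0$ with $\mathcal D(\mathbf X)=0$. Also, repeating one sparse image on $s$ frames shows that any $s$ of the matrices, stacked and normalized, form a restricted isometry. This requires $sm=\Omega(k\log(en/k))$ [16, Ch. 10].

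## VI. CONCLUSION

The stability guarantee of [1] can be freed from its partition for Gaussian measurements. For Fourier samples, doing so costs an exponential factor, whose exponent we determined in the ranges of Corollary IV.3.

These results concern one receiver channel, sparsity in the pixel basis, and the worst temporal subspace. They do not exclude good performance of a random pattern on a subspace chosen independently of it. The lower bound holds for every $N\ge sr$, whereas the Fourier upper bounds need many frames. We have not determined the sharp constant for sparse images, for $\nu\ge2$, or for bounded coherence.

## VII. APPENDIX: PROOFS

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. For $0\le y<\pi/2$ we have $T_\ell(\sec y)=\cosh\big(\ell\int_0^y\sec u\,du\big)$, so

$$\tfrac12e^{\ell y}\le T_\ell(\sec y)\le e^{\ell\tan y}. \tag{6}$$

For $0<\alpha<1$, the Dolph–Chebyshev window

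$$g_{\ell,\alpha}(z)=z^{\ell/2}\,T_\ell\Big(\frac{z^{1/2}+z^{-1/2}}{2\cos(\pi\alpha/2)}\Big) \tag{7}$$

is a polynomial of degree $\ell$. It satisfies $|g_{\ell,\alpha}(e^{2\pi i\omega})|\le1$ for $\alpha/2\le|\omega|\le1/2$. By (6), it also satisfies $g_{\ell,\alpha}(\rho)\ge\frac12\rho^{\ell/2}e^{\pi\ell\alpha/2}$ for $0<\rho\le1$.

### A. Proof of Lemma III.2

Put $b=\lceil1/\alpha\rceil$, $u(z)=1+z+\dots+z^{b-1}$ and $\ell=k_1-1-(d-1)b$. Since $1\le b\alpha\le2$, we have $\ell\alpha>L-2d\ge0$. Take the space of all

$$f=g_{\ell,\alpha}\,u^{d-1}h,\qquad \deg h\le d-1 .$$

It has dimension $d$, and its members have degree less than $k_1$.

Replacing a factor $z-\zeta$ of $h$ by $1-\bar\zeta z$ preserves $|f|$ on the circle. We may therefore assume that every root of $h$ has $|\zeta|\ge1$.

Let $t=d/L\le1/2$ and $\rho=e^{-t/b}$. For each root, $|\rho-\zeta|\ge1-\rho$, and hence $|1-\zeta|\le2|\rho-\zeta|$. So for $|z|=1$,

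$$|u(z)(z-\zeta)|\le2+b|1-\zeta|\le\frac{2+2b(1-\rho)}{1-\rho^b}\,u(\rho)|\rho-\zeta|\le\frac5t\,u(\rho)|\rho-\zeta| .$$

The last step uses $b(1-\rho)\le t$ and $1-e^{-t}\ge t/(1+t)$. The same estimates give $|u(z)|\le b\le(5/t)u(\rho)$, which covers the factors of $u$ not paired with a root.

Multiplying these bounds and using the maximum principle, we find that for $\alpha/2\le|\omega|\le1/2$,

$$|f(e^{2\pi i\omega})|\le(5/t)^{d-1}\frac{|f(\rho)|}{g_{\ell,\alpha}(\rho)}\le(5/t)^{d-1}\frac{\|f\|_\infty}{g_{\ell,\alpha}(\rho)} .$$

Finally, $\ell t/b\le d$, so $g_{\ell,\alpha}(\rho)\ge\frac12e^{-d/2}e^{\pi(L-2d)/2}$. The claim follows from $2\le 5/t$ and $5e^{\pi+1/2}<200$. $\square$

### B. Proof of Lemma III.3

Choose a minimal nonempty $T'\subseteq T$ such that $|T'|\ge sd'$, where $d'$ is the dimension of $W'=\operatorname{span}\{\mathbf x_j:j\in T'\}$. By minimality, $|T'|=sd'$. Moreover, every subspace of $W'$ of dimension $i$, $0<i<d'$, contains fewer than $si$ of these vectors.

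This is the standard condition for radial isotropic position [8], [9]. We include the argument for completeness. Identify $W'$ with $\mathbb C^{d'}$, and consider

$$\phi(\mathbf H)=\sum_{j\in T'}\log(\mathbf x_j^H\mathbf H\mathbf x_j)$$

on positive definite matrices of determinant one.

For $0<i<d'$, at least $si+1$ of the vectors have nonzero projection on any given $i$-dimensional subspace. By compactness there is $c>0$, independent of the subspace, such that at least $si+1$ of the squared projections are $\ge c$. We may also assume $c\le\min_j\|\mathbf x_j\|^2$.

Let $h_1\ge\dots\ge h_{d'}$ be the eigenvalues of $\mathbf H$. Then $\mathbf x_j^H\mathbf H\mathbf x_j\ge ch_i$ for at least $si+1$ indices when $i<d'$, and for all indices when $i=d'$. Summation by parts gives

$$\phi(\mathbf H)\ge sd'\log(ch_{d'})+\sum_{i<d'}(si+1)\log\frac{h_i}{h_{i+1}}=sd'\log c+\log\frac{h_1}{h_{d'}} .$$

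Hence $\phi$ has a minimizer $\mathbf H$. Stationarity says that the unit vectors $\mathbf y_j=\mathbf H^{1/2}\mathbf x_j/\|\mathbf H^{1/2}\mathbf x_j\|$ satisfy $\sum_{j\in T'}\mathbf y_j\mathbf y_j^H=s\mathbf I$.

Let the first $d'$ rows of $\mathbf Q$ have columns $\mathbf y_j/\sqrt s$ on $T'$ and zero elsewhere. Let each remaining row equal $s^{-1/2}$ on its own set of $s$ unused frames and zero elsewhere. This is possible because $N\ge sr$. Then $\mathbf Q\in\mathcal Q_s$, and $\mathbf P=[\mathbf H^{-1/2},\mathbf 0]$ has the required property. $\square$

### C. Proof of Theorem III.1

Put $\alpha=\delta_-^{1/\nu_0}$. The set $\{\omega:|\omega_i|<\alpha/2\text{ for }i\le\nu_0\}$ has measure $\delta_-$. By averaging, it has a translate $\mathcal J$ for which the numbers $c_j$ of samples of frame $j$ in $\mathcal J$ satisfy

$$\sum_jc_j\le\delta_-mN=\sum_{d=1}^r(N-sd).$$

On the other hand, $\sum_jc_j\ge\sum_{d=1}^r|\{j:c_j\ge d\}|$. So for some $d\le r$, the set $T=\{j:c_j<d\}$ has at least $sd$ elements.

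Apply Lemma III.2 with dimension $d_1$, and write $\epsilon=(200L/d_1)^{d_1}e^{-\pi L/2}$. Take the $\nu_0$-fold tensor product of the resulting space, and translate it in frequency to the center of $\mathcal J$. This gives a space of images of dimension $d_1^{\nu_0}\ge r$, supported on a fixed box of at most $k$ pixels.

A point outside $\mathcal J$ has some coordinate outside the corresponding arc. Applying the lemma in that coordinate shows that every image in the space satisfies

$$|\hat x(\omega)|\le\epsilon\|\hat x\|_\infty\le\epsilon\sqrt k\,\|\mathbf x\|,\qquad\omega\notin\mathcal J .$$

Fix a $d$-dimensional subspace $W$ of this space. For $j\in T$ we have $c_j<d$, so some nonzero $\mathbf x_j\in W$ has a transform that vanishes on $\Omega_j\cap\mathcal J$. Then $\|\mathbf D_j\mathbf x_j\|\le\epsilon\sqrt k\|\mathbf x_j\|$, and this inequality is unchanged by rescaling $\mathbf x_j$.

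Lemma III.3 now gives a nonzero $\mathbf X$ in the standing assumption with $\|\mathcal D(\mathbf X)\|_F\le\epsilon\sqrt k\|\mathbf X\|_F$. This is (3). $\square$

### D. Proof of Lemma IV.2

*One frame and one subspace.* Let $\mathbf U\in\mathbb C^{n\times r}$ have orthonormal columns lying in one of the given subspaces. Put $\lambda=1/(8rB^2)$ and $\sigma=\sqrt{\lambda/m}$. We first show that the event $\mathcal E=\{\sigma_{\min}(\mathbf D_j\mathbf U)<\sigma\}$ satisfies

$$\Pr(\mathcal E)\le e^{-\eta^3\bar r/2}. \tag{8}$$

Define $\mathbf a(\omega)\in\mathbb C^r$ by $\widehat{\mathbf{Uv}}(\omega)=\mathbf a(\omega)^H\mathbf v$. Let $\mathbf a_1,\dots,\mathbf a_m$ be its values at the samples of the frame, and set

$$\mathbf G_t=\lambda\mathbf I+\sum_{l\le t}\mathbf a_l\mathbf a_l^H,\qquad \xi_t=\mathbf 1\{\mathbf a_t^H\mathbf G_{t-1}^{-1}\mathbf a_t>r\}.$$

Let $Z$ be the sum of $\xi_t$ over the last $h=\lceil\eta m\rceil$ indices, all of which exceed $(1-\eta)m$. Put $\beta=h\bar r/((1-\eta)m)$. Then $\beta\ge\eta\bar r$. Also $h\delta_+\ge(1+\eta)^2\beta$, because $\eta\le1/5$. We estimate $Z$ in two ways.

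First, by the Sherman–Morrison formula, $\xi_t=1$ exactly when $\mathbf a_t^H\mathbf G_t^{-1}\mathbf a_t>r/(r+1)$. Since $\sum_{l\le t}\mathbf a_l^H\mathbf G_t^{-1}\mathbf a_l<r$, at most $r$ terms of this sum exceed $r/(r+1)$.

Condition on the unordered collection of the first $t$ samples and on all later samples. This determines $\mathbf G_t$ and $\xi_{t+1},\dots,\xi_m$. By exchangeability, $\xi_t=1$ has conditional probability at most $r/t$. Removing the indices one at a time, starting with the smallest, gives

$$\mathbb E(1+\eta)^Z\le\prod_{t>m-h}(1+\eta r/t)\le e^{\eta\beta}. \tag{9}$$

Second, let $p_t$ be the measure of $\{\omega:\mathbf a(\omega)^H\mathbf G_{t-1}^{-1}\mathbf a(\omega)>r\}$. This is the probability that $\xi_t=1$ given the earlier samples. Successive conditioning gives

$$\mathbb E\Big[(1+\eta)^{-Z}\exp\Big(\frac{\eta}{1+\eta}\sum_{t>m-h}p_t\Big)\Big]\le1 .$$

On $\mathcal E$ there is a unit vector $\mathbf v$ with $\mathbf v^H\mathbf G_t\mathbf v<2\lambda$ for all $t\le m$. By the Remez bound, $|\mathbf a(\omega)^H\mathbf v|>1/(2B)$ on a set of measure greater than $\delta_+$. On that set, Cauchy–Schwarz gives

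$$\mathbf a(\omega)^H\mathbf G_{t-1}^{-1}\mathbf a(\omega)\ge\frac{|\mathbf a(\omega)^H\mathbf v|^2}{2\lambda}>r .$$

Thus every $p_t\ge\delta_+$ on $\mathcal E$, and

$$\mathbb E\big[\mathbf 1_{\mathcal E}(1+\eta)^{-Z}\big]\le e^{-\eta(1+\eta)\beta}. \tag{10}$$

By Cauchy–Schwarz, (9) and (10) imply $\Pr(\mathcal E)^2\le e^{-\eta^2\beta}$. This proves (8).

*All frames and all subspaces.* The frames are independent. By (4) and (8), the probability that $\mathcal E$ occurs in at least $s/2$ frames is at most

$$\Big(\frac{2eN}{s}e^{-\eta^3\bar r/2}\Big)^{\lceil s/2\rceil}\le e^{-\eta^3\bar rs/8}.$$

For each given subspace, cover its matrices $\mathbf U$ by a net of radius $\sigma/(2\sqrt n)$ in operator norm. By the volume bound, the total number of net points is at most

$$n^k(1+4\sqrt n/\sigma)^{2kr}\le n^k(13n^{3/2}B)^{2kr}\le(4nB)^{4kr}\le e^{\eta^3\bar rs/16}.$$

A union bound over these points fails with probability at most $e^{-\eta^3\bar rs/16}\le e^{-s/4}$. Suppose it does not fail. Since $\|\mathbf D_j\|\le\sqrt n$, every $\mathbf U$ then has $\sigma_{\min}(\mathbf D_j\mathbf U)\ge\sigma/2$ outside a set of fewer than $s/2$ frames.

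Given $\mathbf X=\mathbf{PQ}$, choose $\mathbf U$ whose range contains that of $\mathbf P$. Each frame has $\|\mathbf x_j\|^2\le\|\mathbf X\|_F^2/s$, so the exceptional frames carry at most half the energy. Therefore $\|\mathcal D(\mathbf X)\|_F^2\ge\sigma^2\|\mathbf X\|_F^2/8$, as claimed. $\square$

### E. Proof of Theorem IV.1

We use two published inequalities on the circle $\mathbb T$, which has measure one.

* **Nazarov [10].** There is an absolute constant $A$ such that $\|f\|_{L^2(\mathbb T)}\le e^{Ak|\mathbb T\setminus E|}\|f\|_{L^2(E)}$ for every trigonometric polynomial $f$ with at most $k$ terms and every measurable $E$ with $|E|\ge2/3$.
* **Tikhonov and Yuditskii [11].** If a polynomial $f$ of degree at most $\ell$ has $|f|\le1$ on the circle outside a set of measure at most $\alpha<1$, then $\|f\|_\infty\le T_\ell(\sec(\pi\alpha/2))$.

*Part (a).* Let $\mathbf x$ be $k$-sparse, with $|\hat x|\le1$ outside a set of measure at most $\delta_+$. On each closed curve $t\mapsto\omega_0+t(1,n_1,\dots,n_1^{\nu-1})$, the transform is a trigonometric polynomial with at most $k$ terms and $L^2$ norm $\|\mathbf x\|$. Averaging over $\omega_0$ gives a curve on which the exceptional set has measure at most $\delta_+$.

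By Nazarov's inequality, $B=e^{Ak\delta_+}$ is therefore a Remez bound for all $k$-dimensional coordinate subspaces. Lemma IV.2 gives (a).

*Part (b).* We use windows to reduce the dimension that enters Lemma IV.2. Implied constants depend only on $\eta$ and $\nu$. Put

$$\Lambda=n_1\alpha+\log n,\qquad\ell=\lceil\eta n_1\rceil,\qquad n'=(n_1+\ell)^\nu .$$

Extend $\mathcal D$ to images on the grid of side $n_1+\ell$. Their transforms have degree at most $(1+\eta)n_1$ in each variable.

Let $B_1=\exp((1+\eta)n_1\tan(\pi\alpha/2))$. We claim that $B=B_1^\nu$ is a Remez bound for $\mathbb C^{n'}$ at level $\alpha^\nu=\delta_+$; compare [17]. Suppose $|\hat x|>1$ on a set of measure at most $\alpha^\nu$. The fibers in the first variable that meet this set in measure greater than $\alpha$ form a set of measure at most $\alpha^{\nu-1}$. On every other fiber, $|\hat x|\le B_1$ by [11] and (6). Fixing the first variable and inducting on $\nu$ gives $\|\mathbf x\|\le\|\hat x\|_\infty\le B$.

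Set $\kappa'=8\sqrt{rm}\,B$ and $\epsilon=1/(4\kappa'\sqrt{n'})$, so that $\log(1/\epsilon)=O(\Lambda)$. Choose a constant $K$ with $2\sqrt{n'}e^{-K\Lambda}\le\epsilon/2$, and put $\gamma=K\Lambda/\ell$. If $\gamma\ge1$, then $n=O(\Lambda^\nu)$, and Lemma IV.2 applied to the single space $\mathbb C^n$ proves (b). So assume $\gamma<1$.

Let $w(\omega)$ be $\prod_{i=1}^\nu g_{\ell,\gamma}(e^{2\pi i\omega_i})$, normalized to have $L^2$ norm one. Outside the cube $\mathcal C=[-\gamma/2,\gamma/2]^\nu$,

$$|w|\le2e^{-\pi\ell\gamma/2}\|w\|_\infty\le 2\sqrt{n'}e^{-K\Lambda}\le\epsilon/2 .$$

Define $\mathbf M:\mathbb C^n\to\mathbb C^{n'}$ by $\widehat{\mathbf{Mx}}=w\hat x$. On $\mathcal C$, the phases $2\pi\langle\mathbf p,\omega\rangle$ are $O(\Lambda)$. For some $J=O(\Lambda)$, each exponential is therefore within $\epsilon/(2\sqrt n)$ of its Taylor polynomial of degree less than $J$.

It follows that $w\hat x$ is within $\epsilon\|\mathbf x\|$, in $L^2$, of $w\mathbf 1_{\mathcal C}$ times a polynomial in $\omega$ of degree less than $J$. These functions form a space of dimension at most $J^\nu$. Hence $\mathbf M$ has at most $J^\nu$ singular values above $\epsilon$.

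Let $\tau$ range over the $n'$ points of the uniform grid of side $n_1+\ell$ in $\mathbb T^\nu$. Define $\mathbf M_\tau$ in the same way from $w(\cdot-\tau)$; it has the same singular values as $\mathbf M$. Since $r\le n\delta_+\le\Lambda^\nu$, there are orthogonal projections $\boldsymbol\Pi_\tau$ of a common rank $k'$ such that

$$r\le k'=O(\Lambda^\nu),\qquad\|(\mathbf I-\boldsymbol\Pi_\tau)\mathbf M_\tau\|\le\epsilon .$$

Apply Lemma IV.2 to their ranges, with $(n',k')$ in place of $(n,k)$. Its hypothesis holds because $k'\log(4n'B)=O(\Lambda^{\nu+1})$. Its conclusion applies to $(\boldsymbol\Pi_\tau\mathbf M_\tau\mathbf P)\mathbf Q$. Together with $\|\mathbf D_j\|\le\sqrt{n'}$, this yields

$$\|\mathbf M_\tau\mathbf X\|_F\le\kappa'\|\mathcal D(\mathbf M_\tau\mathbf X)\|_F+(\kappa'\sqrt{n'}+1)\epsilon\|\mathbf X\|_F\le\kappa'\|\mathcal D(\mathbf M_\tau\mathbf X)\|_F+\tfrac12\|\mathbf X\|_F .$$

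The frequencies of $|w|^2$ lie in $[-\ell,\ell]^\nu$, so the mean of $|w(\omega-\tau)|^2$ over $\tau$ equals one for every $\omega$. Taking root mean squares over $\tau$ gives

$$\|\mathbf X\|_F\le\kappa'\|\mathcal D(\mathbf X)\|_F+\tfrac12\|\mathbf X\|_F .$$

Hence $\kappa(\Omega)\le2\kappa'$. $\square$

### F. Proof of Corollary IV.3

For the lower bounds, use Theorem III.1 with $(\nu_0,k_1)=(1,k)$ in (a) and $(\nu,n_1)$ in (b). By (2), $L\ge(rR/4)^{1/\nu_0}$, while $d_1\le2r^{1/\nu_0}$. For large $C$, the two negative terms in (3) total at most $L$ in absolute value.

For the upper bounds, use the corresponding part of Theorem IV.1 with $\eta=1/5$. Here $\bar r\le1000r$, so $\delta_+\le1800r/m$, and the hypotheses hold for large $C$.

In (c), we have $r\to\infty$ and $L=rR\,\big(1-\frac{r+1}{2\mu r}\big)$. The negative terms in (3) are $o(rR)$, which gives both lower bounds. For each fixed $\eta$, eventually $\bar r=r$, and Theorem IV.1(b) applies with $\alpha\to0$. It gives

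$$\limsup\frac{\log\kappa^*}{rR}\le\frac\pi2(1+\eta)(1+4\eta).$$

Letting $\eta\to0$ completes the proof. $\square$

### G. Proof of Theorem V.1

Put $\gamma=\epsilon/9$. For $1\le d\le r$, let $\mathcal U_d$ be the set of jointly $k$-sparse $n\times d$ matrices with orthonormal columns. Define

$$\Delta_j(\mathbf U)=\max_{\|\mathbf v\|=1}\big|\|\mathbf D_j\mathbf{Uv}\|-1\big|,\qquad \Gamma_d^2=\sup_{\mathbf U\in\mathcal U_d}\sum_j(\Delta_j(\mathbf U)-2\gamma)_+^2 .$$

*A uniform bound in each dimension.* The singular values of $\mathbf D_j\mathbf U$ lie between the extreme singular values of the real Gaussian matrix $\sqrt2\,[\operatorname{Re}\mathbf D_j\mathbf U,\operatorname{Im}\mathbf D_j\mathbf U]$. The standard estimate [18] therefore gives

$$\Pr\{\Delta_j(\mathbf U)>\sqrt{2d/m}+t\}\le2e^{-mt^2/2}.$$

Let $Z_j=(\Delta_j(\mathbf U)-\gamma)_+$. For large $C_\epsilon$, (5) implies $\sqrt{2d/m}\le\gamma/2$ and $2e^{-m\gamma^2/8}\le s/N$. Hence $\Pr\{Z_j>t\}\le(s/N)e^{-mt^2/2}$ for $t\ge0$, and $\mathbb Ee^{mZ_j^2/4}\le1+s/N$. By independence,

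$$\Pr\Big\{\sum_jZ_j^2>\gamma^4sd/4\Big\}\le\exp(s-\gamma^4msd/16).$$

Take a $\gamma/2$-net of $\mathcal U_d$ in operator norm within each support. There are at most $(en/k)^k(1+4/\gamma)^{2kd}$ net points. By (5), all of them satisfy $\sum_jZ_j^2\le\gamma^4sd/4$, except with probability $e^{-2sd}$. These failure probabilities sum over $d$ to at most $e^{-s}$.

Given $\mathbf U\in\mathcal U_d$, let $\mathbf U'$ be its net point. Choose $\mathbf U''\in\mathcal U_d$ whose range contains that of $\mathbf U-\mathbf U'$. Then $\Delta_j(\mathbf U)\le\Delta_j(\mathbf U')+\frac\gamma2(1+\Delta_j(\mathbf U''))$, and hence

$$(\Delta_j(\mathbf U)-2\gamma)_+\le(\Delta_j(\mathbf U')-\gamma)_++\tfrac\gamma2(\Delta_j(\mathbf U'')-2\gamma)_+ .$$

Thus $\Gamma_d\le\frac12\gamma^2\sqrt{sd}+\frac\gamma2\Gamma_d$, so $\Gamma_d\le\gamma^2\sqrt{sd}$.

Call frame $j$ *bad* for $\mathbf U$ if $\Delta_j(\mathbf U)>3\gamma$. For such a frame, $2+\Delta_j\le(3/\gamma)(\Delta_j-2\gamma)$. Therefore

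$$\sum_{j\text{ bad for }\mathbf U}(2+\Delta_j(\mathbf U))^2\le9\gamma^2sd\qquad\text{for all }\mathbf U\in\mathcal U_d. \tag{11}$$

*Summing over singular values.* Write a singular value decomposition $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V$, with $\mathbf U\in\mathcal U_r$, $\mathbf V\in\mathcal Q_s$ and singular values $\sigma_1\ge\dots\ge\sigma_r\ge0$. For $l\ge0$ with $2^l\le r$, let $\mathbf U_l$ consist of the columns of $\mathbf U$ with index below $2^{l+1}$. Let $\mathbf x_{jl}$ be the component of $\mathbf x_j$ along the columns with index in $[2^l,2^{l+1})$.

For each $j$, the levels $l$ at which $j$ is not bad for $\mathbf U_l$ form an initial segment. Treating that segment as a whole and the other levels separately gives

$$\big|\|\mathbf D_j\mathbf x_j\|-\|\mathbf x_j\|\big|\le3\gamma\|\mathbf x_j\|+E_j,\qquad E_j=\sum_{l:\ j\text{ bad for }\mathbf U_l}(2+\Delta_j(\mathbf U_l))\|\mathbf x_{jl}\| .$$

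Now $\|\mathbf x_{jl}\|$ is at most $\sigma_{2^l}$ times the norm of the corresponding block of column $j$ of $\mathbf V$. These squared block norms sum to at most $1/s$. Cauchy–Schwarz and (11) give

$$\sum_jE_j^2\le\frac1s\sum_l\sigma_{2^l}^2\cdot9\gamma^2s\,2^{l+1}\le36\gamma^2\|\mathbf X\|_F^2 .$$

The last step uses $2^{l-1}\sigma_{2^l}^2\le\sum_{2^{l-1}<i\le2^l}\sigma_i^2$. We conclude that

$$\big|\|\mathcal D(\mathbf X)\|_F-\|\mathbf X\|_F\big|\le9\gamma\|\mathbf X\|_F=\epsilon\|\mathbf X\|_F. \qquad\square$$
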